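# How Finely to Divide? The Gain From $K$ Regions in Random Walk Metropolis

Claude

*Autonomous unpublished manuscript*

Regional samplers let the covariance of a Gaussian random walk proposal depend on which of $K$ regions contains the current state. We ask how fast such a sampler can be in dimension $d$ when the regions and covariances are chosen optimally and then held fixed. For every target density, and every reversible sampler that selects among $K+1$ covariance matrices with state-dependent probabilities, the relaxation time is at least $d/(400L)$, where $L=\log(e+K/d)$. For Gaussian targets and $K\le\exp(d^{1/3})$, randomized selection attains this order. In the same setting, a deterministic partition combined with one global proposal attains it within a factor of order $\log(2L)$. On a Gaussian target, the gain over the ordinary random walk is therefore unbounded exactly when $K/d\to\infty$. If the target is Gaussian and $K=o(d/\log^2d)$, regions do not reduce the asymptotic variance of the standardized sample mean even to first order: the classical $2.38^2/d$ rule is optimal in the whole class.

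**Key Words:** Optimal scaling; Position-dependent proposal; Regional adaptation; Spectral gap.

## 1. INTRODUCTION

The random walk Metropolis (RWM) sampler is tuned through a single matrix, the covariance of its increments. For a $d$-dimensional Gaussian target the standard choice is $2.38^2/d$ times the target covariance (Roberts, Gelman, and Gilks 1997; Sherlock and Roberts 2009), and the relaxation time is then of order $d$ (Andrieu et al. 2024). Regional samplers replace this matrix by several (Roberts and Rosenthal 2009; Craiu, Rosenthal, and Yang 2009). The RAPTOR algorithm of Bai, Craiu, and Di Narzo (2011) attaches one covariance to each cell of a partition and adds a global proposal. Algorithm 7 of Andrieu and Thoms (2008), henceforth AT7, draws the covariance at random with probabilities that depend on the state.

Bai, Craiu, and Di Narzo take the number of regions $K$ from a mixture approximation of the target. In one experiment they use more regions than the target has components. This raises the question of what additional regions are worth. Once every mode has a suitable covariance, can further division make the sampler faster, and by how much? The cleanest case is a target with one Gaussian component, where a constant covariance appears to leave nothing to correct.

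We show that the answer is governed by the ratio $K/d$. On no target density can a reversible regional sampler have relaxation time of smaller order than $d/\log(e+K/d)$. On a Gaussian target this order is attained for all $K\le\exp(d^{1/3})$. Thus $d$ regions bring at most a constant factor, whereas $d^{2}$ regions bring a factor of order $\log d$. The optimal construction selects covariances at random, as AT7 does. A second construction has a deterministic partition and a proposal of RAPTOR's form, and loses at most an iterated logarithm. With $o(d/\log^2 d)$ regions and a Gaussian target, we also identify the optimal constant for the variance of the sample mean. It is the constant of the ordinary RWM.

The closest earlier limits are those of Pozza and Zanella (2024) for multiproposal samplers. Their Theorem 1 applies to regional samplers and bounds the gain over the equally weighted mixture of the proposals by a factor linear in $K$. For well-conditioned log-concave targets, their Theorem 3 bounds the spectral gap by a multiple of $(\log K+\log d)^2/d$, but it requires all proposals to share one isotropic covariance. When a continuum of covariances is allowed, Livingstone (2021) studied geometric ergodicity, and Ludkin and Sherlock (2023) showed that gradient-dependent covariances permit much longer steps than RWM. These results do not determine the dependence on $K$, and we know of no earlier work that locates the threshold at $K\asymp d$.

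Section 2 defines the class of samplers and gives the two constructions. Section 3 states the theorems, Section 4 applies them to Gaussian mixtures, and Section 5 lists what remains open. The proofs of the theorems are in the Appendix.

## 2. REGIONAL SAMPLERS

### 2.1 THE CLASS AND ITS EFFICIENCY

Let $\pi$ be a density on $\mathbb R^d$. Fix positive definite matrices $\Sigma_0,\dots,\Sigma_K$ and measurable weights $w_k(x)\ge0$ that sum to one. From $x$, draw $k$ with probability $w_k(x)$ and propose $y\sim N(x,\Sigma_k)$, so that the proposal density is

$$q(x,y)=\sum_{k=0}^K w_k(x)\,N_d(y;x,\Sigma_k).\tag{2.1}$$

The acceptance probability may be any function of $(k,x,y)$ that makes the kernel $P$ reversible for $\pi$. We write $\mathcal R_K$, $K\ge1$, for the class of these kernels. It contains RAPTOR, AT7, and the RAPT sampler of Craiu, Rosenthal, and Yang (2009), at any fixed value of their adaptation parameters.

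Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $\ell_*\approx2.38$ maximize $\ell^2\Phi(-\ell/2)$, let $\kappa\approx0.663$ be the maximum, and put $s_d=\ell_*^2/d$. The subclass $\mathcal H_K\subset\mathcal R_K$ has RAPTOR's form: the acceptance rule is that of Metropolis–Hastings (MH), and

$$w_0=0.3,\qquad \Sigma_0=s_d\operatorname{Cov}(\pi),\qquad w_k=0.7\cdot1_{\mathcal S_k}\quad(1\le k\le K)$$

for some measurable partition $\mathcal S_1,\dots,\mathcal S_K$. The RWM with covariance $s_d\operatorname{Cov}(\pi)$, denoted $P_0$, belongs to both classes.

The *flow* $\Gamma_P$ is the symmetric measure $\pi(dx)P(x,dy)$ restricted to $x\ne y$. Under the MH rule its density is $\min\{\pi(x)q(x,y),\pi(y)q(y,x)\}$. A minimum of sums is at least the sum of the minima, so an MH flow dominates the sum of the flows computed component by component. For any symmetric measure $\Gamma$, put

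$$\mathcal E_\Gamma(f)=\frac12\int\{f(y)-f(x)\}^2\,\Gamma(dx,dy).$$

We abbreviate $\mathcal E_P=\mathcal E_{\Gamma_P}$ and $\mathcal E_0=\mathcal E_{P_0}$. The *relaxation time* is $T(P)=\sup_f\operatorname{Var}_\pi(f)/\mathcal E_P(f)$.

Our second criterion uses the transform of Rosenblatt (1952). Let $F_i(x)$ be $\Phi^{-1}$ of the conditional distribution function of $x_i$ given $x_1,\dots,x_{i-1}$. Then $F=(F_1,\dots,F_d)$ is standard normal under $\pi$. The average asymptotic variance of the sample means of the $F_i$ is

$$V(P)=\frac1d\sum_{i=1}^d\bigl\{2\langle F_i,(I-P)^{-1}F_i\rangle-1\bigr\}\le 2T(P)-1,\tag{2.2}$$

with inner products in $L^2(\pi)$. For a Gaussian target the $F_i$ are the standardized coordinates. In that case $V$ is the long-run version of the mean squared error criterion of Bai, Craiu, and Di Narzo (2011), averaged over coordinates.

Throughout, $c$ and $C$ are positive universal constants whose values may change.

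### 2.2 TWO SAMPLERS FOR A GAUSSIAN TARGET

By affine invariance we take $\pi=N(0,I_d)$. Both samplers depend on a step length $R$.

#### 2.2.1 Choice of Directions

Along a line with unit direction $v$, the coordinate $s=v\cdot x$ is standard normal, so accepted steps usually have bounded length. Suppose, however, that $v$ is selected with probability proportional to

$$\omega(s)=\frac{1\{|s|\le R\}}{2R\,\phi(s)}.$$

Given that $v$ was selected, $s$ is then uniform on $[-R,R]$, and steps of length $R$ can be accepted. Weights of this kind are used for coordinate updates in the tempered Gibbs sampler of Zanella and Roberts (2019). To improve the relaxation time we need many more than $d$ directions.

Let $\Gamma_v$ be the law of $(Z_\perp+Sv,\ Z_\perp+S'v)$, where $Z_\perp$ is standard normal on $v^\perp$, and $S,S'$ are uniform on $[-R,R]$, all independent. Its marginals have density $\omega(v\cdot x)\pi(x)$.

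**Proposition 1.** *There is a constant $R_0$ with the following property. Let $R\ge R_0$, $d\ge100R^6$, and let $J_0\ge e^{3R^2}$ be an integer. Then there are an integer $J\in[J_0,dJ_0]$, unit vectors $v_1,\dots,v_J$, and sets $G_1,\dots,G_J\subset\mathbb R^d$ with Lebesgue-null boundaries such that*

$$\frac1J\sum_{j=1}^J\omega(v_j\cdot x)1_{G_j}(x)\le4\quad\text{for all }x,\tag{2.3}$$

*and the measure $\Gamma=J^{-1}\sum_j\Gamma_{v_j}|_{G_j\times G_j}$ satisfies*

$$\mathcal E_\Gamma(f)+\mathcal E_0(f)\ge\frac{cR^2}{d}\operatorname{Var}_\pi(f),\qquad f\in L^2(\pi).\tag{2.4}$$

Our first sampler uses the MH rule, a small $\epsilon>0$, and

$$w_j(x)=\frac{0.7}{4J}\,\omega(v_j\cdot x)1_{G_j}(x),\qquad\Sigma_j=R^2v_jv_j^\top+\epsilon^2I_d\qquad(1\le j\le J).\tag{2.5}$$

The remaining weight, which is at least $0.3$ by (2.3), goes to $\Sigma_0=s_dI_d$.

#### 2.2.2 Definition of Regions

A sampler in $\mathcal H_K$ has no free weights. We let the volume of the regions play the role of $\omega$, and we cancel $\phi(s)$ in the acceptance ratio with the determinant of the proposal covariance.

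Put $p=\lceil R^2\rceil$ and $\Psi(s)=\sum_{i=0}^p(s^2/2)^i/i!$. Markov's inequality for a Poisson variable of mean $s^2/2$ gives

$$\tfrac12e^{s^2/2}\le\Psi(s)\le e^{s^2/2},\qquad|s|\le R.\tag{2.6}$$

Choose one root $z_i$ of $\Psi$ from each conjugate pair and put $\ell_i(s)=1-s/z_i$. Then $\Psi(s)=\prod_{i=1}^p|\ell_i(s)|^2$ for real $s$. We check in the Appendix that

$$|z_i|\ge\frac1{4R},\qquad\frac1{5R^2}\le|\ell_i(s)|\le5R^2\quad(|s|\le R).\tag{2.7}$$

Apply Proposition 1 with $J_0=\lceil(8R^2)^{2p}\rceil$, and define $\Lambda\ge8R^2$ by $\Lambda^{2p}=16JR$. For each $j$, fix a small $\epsilon_j>0$ and orthonormal coordinates

$$x=(s,u,\tilde x)\in\mathbb R\times\mathbb C^p\times\mathbb R^{d-1-2p},\qquad s=v_j\cdot x.$$

Let $\square\subset\mathbb C$ be the unit square centered at $0$. For each point $\lambda$ of the lattice $\epsilon_j\Lambda(\mathbb Z+\mathrm i\mathbb Z)^p$, the *horn* at $\lambda$ is the set of $x$ such that

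$$|s|\le R,\qquad u_i=\lambda_i+\epsilon_j\ell_i(s)\theta_i\quad(1\le i\le p)\quad\text{for some }\theta\in\square^p.$$

A horn is a twisted bundle of straight segments, indexed by $\theta$ and $\tilde x$, whose cross-section has volume proportional to $\Psi(s)$. By (2.7), horns with the same $j$ are disjoint. Call their union $A_j$.

Divide $[-R,R]\times\square^p$ into boxes with sides between $R^{-30}/2$ and $R^{-30}$. A point that lies in exactly one of the sets $A_j\cap G_j$ is assigned to the region labeled by $j$ and by the box containing $(s,\theta)$. The label does not include $\lambda$. All other points form one further region.

#### 2.2.3 Definition of the Proposal Distribution

At a point of $A_j$ with parameters $(s,\theta)$, consider the centered Gaussian increment

$$\Delta s=\xi,\qquad\Delta u_i=\epsilon_j\Bigl(-\frac{\xi\theta_i}{z_i}+\frac{\zeta_i}{\ell_i(s)}\Bigr),\qquad\Delta\tilde x\sim N(0,\epsilon_j^2I).\tag{2.8}$$

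Here $\xi\sim N(0,R^2)$, the real and imaginary parts of the $\zeta_i$ are $N(0,R^{-14})$, and all these variables are independent of each other and of $\Delta\tilde x$. The move follows the segment through $x$, up to a small error.

Each labeled region receives the covariance of (2.8) at the center of its box. The last region receives $s_dI_d$. Together with the global component, this defines our second sampler.

## 3. THEORETICAL RESULTS

We write $L=\log(e+K/d)$ and use the following conditions.

**(A1)** The target $\pi$ is a nondegenerate Gaussian distribution.

**(A2)** $K\le\exp(d^{1/3})$.

**(A3)** $d\to\infty$ and $K=o(d/\log^2d)$.

The first result requires none of them.

**Theorem 1.** *For every density $\pi$ on $\mathbb R^d$ and every $P\in\mathcal R_K$,*

$$2T(P)\ \ge\ V(P)+1\ \ge\ \frac{d}{200L}.$$

The ratio $K/d$ appears because increments commute. The displacement after $n$ steps depends on how often each component was used, but not on the order of use. Over roughly $d$ steps, the choice of components therefore carries about $\log(e+K/d)$ units of information per step, rather than $\log K$.

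**Theorem 2.** *Under* (A1) *and* (A2), *the following hold:*

(a) *Some $P\in\mathcal R_K$ with the MH rule has $T(P)\le Cd/L$. Hence $\inf_{\mathcal R_K}T$ and $\inf_{\mathcal R_K}(V+1)$ are both of order $d/L$.*

(b) *Some $P\in\mathcal H_K$ has $T(P)\le Cd\log(2L)/L$.*

Both classes increase with $K$, and $T(P_0)$ is of order $d$. Under (A1) and as $d\to\infty$, the best speedup over $P_0$ in either class thus tends to infinity if and only if $K/d\to\infty$. Somewhat below this threshold the constant can be identified.

**Theorem 3.** *Under* (A1) *and* (A3),

$$\inf_{P\in\mathcal R_K}V(P)\ \sim\ V(P_0)\ \sim\ \frac{2d}{\kappa}\approx3.02\,d.$$

The value for $P_0$ is the one predicted by the diffusion limit of Roberts, Gelman, and Gilks (1997). The new assertion is that no choice of regions, weights, covariances, or reversible acceptance rule improves it.

## 4. EXAMPLE: GAUSSIAN MIXTURES

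Theorem 1 applies to every mixture, including the truncated ones in Section 4 of Bai, Craiu, and Di Narzo (2011). Its order is attained when the components are few and overlap. The argument combines the weights of AT7 with a standard decomposition (compare Madras and Randall 2002).

**Corollary 1.** *Let $\pi=\sum_{i=1}^M\beta_i\pi_i$ be a mixture of nondegenerate Gaussian densities with $\int\min(\pi_i,\pi_j)\ge\delta>0$ for all $i,j$. If $2M\le K\le\exp(d^{1/3})$, then*

$$\frac{d}{400\log(e+K/d)}\le\inf_{P\in\mathcal R_K}T(P)\le\frac{Cd}{\delta\log\{e+K/(Md)\}}.$$

*Proof.* Put $K_0=\lfloor K/M\rfloor-1\ge K/(3M)$. Theorem 2(a) provides for each $\pi_i$ a proposal $q_i$ with $K_0+1$ components and relaxation time at most $T_0=Cd/\log(e+K_0/d)$. Use the proposal $\sum_i\{\beta_i\pi_i(x)/\pi(x)\}q_i(x,y)$ with the MH rule. Its flow dominates the $\beta$-mixture of the individual flows, so

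$$\mathcal E_P(f)\ge T_0^{-1}\sum_i\beta_i\operatorname{Var}_{\pi_i}(f).$$

Let $m_i=\int f\pi_i$. Integrating $(m_i-m_j)^2\le2(f-m_i)^2+2(f-m_j)^2$ against $\min(\pi_i,\pi_j)$ gives $\delta(m_i-m_j)^2\le2\operatorname{Var}_{\pi_i}(f)+2\operatorname{Var}_{\pi_j}(f)$. Hence $\operatorname{Var}_\pi(f)\le(1+2/\delta)\sum_i\beta_i\operatorname{Var}_{\pi_i}(f)$, which proves the upper bound. The lower bound is Theorem 1. ∎

## 5. CONCLUSION

A few regions can repair a covariance that fits part of the target badly. They cannot bring the relaxation time below order $d$ on any target. That requires $K/d\to\infty$, and the further gain is at most logarithmic in $K/d$.

The results count iterations of a fixed kernel. They do not address the cost of evaluating the proposal or of learning it, and the samplers of Section 2.2 are intended only to show that the bound is sharp. The partition in Theorem 2(b) is not one of the likelihood partitions that RAPTOR's adaptation produces. Those obey the lower bounds in Theorems 1 and 3, but we do not know how much they can gain. We also leave open whether the factor $\log(2L)$ is necessary for $\mathcal H_K$, and the optimal order when (A2) fails.

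## APPENDIX: PROOFS

We use the following standard facts.

**(F1)** For a law $\nu$ on $\mathbb R$, $W_2^2(\nu,N(0,1))\le2\,\mathrm{KL}(\nu\|N(0,1))$ (Talagrand 1996).

**(F2)** $\mathbf P(|\chi_m^2-m|\ge\eta m)\le2e^{-m\eta^2/8}$ for $0<\eta<1$.

**(F3)** A polynomial $f$ of degree at most $n$ in Gaussian variables satisfies $\|f\|_4\le3^{n/2}\|f\|_2$ (Janson 1997, Theorem 5.10).

**(F4)** If $X_1,\dots,X_J$ are independent centered symmetric $N\times N$ matrices of norm at most $b$, then $\mathbf P(\|J^{-1}\sum_jX_j\|\ge t)\le2Ne^{-Jt^2/(8b^2)}$ (Tropp 2012, Theorem 1.3).

Also, $\mathcal E_\Gamma(f)\le2b\|f\|^2$ whenever the marginals of $\Gamma$ are at most $b\pi$.

### A.1 PROOF OF THEOREM 1

The first lemma is an application of Talagrand's coordinatewise coupling.

**Lemma 1.** *Let $h\in\mathbb R^d$, let $0\le a(x)\le\min\{\pi(x),\pi(x+h)\}$, and put $p=\int a$. Then*

$$\int|F(x+h)-F(x)|^2a(x)\,dx\le8p\log(1/p).$$

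*Proof.* We may assume $p>0$. Let $\nu\le\pi/p$ be a probability density, with Rosenblatt transform $F^\nu$. Fix $x_1,\dots,x_{i-1}$, and let $\nu_i$ and $\pi_i$ be the conditional laws of $x_i$.

Both $F_i$ and $F_i^\nu$ are nondecreasing in $x_i$, so under $\nu_i$ they form a $W_2$-optimal coupling. The law of $F_i^\nu$ is $N(0,1)$. By data processing, the law of $F_i$ has relative entropy at most $\mathrm{KL}(\nu_i\|\pi_i)$ with respect to $N(0,1)$. Thus (F1) and the chain rule give

$$\int|F-F^\nu|^2\,d\nu\le2\,\mathrm{KL}(\nu\|\pi)\le2\log(1/p).$$

Apply this to $\nu=a/p$ and to its translate $\nu'(y)=\nu(y-h)$. Since $F^{\nu'}(x+h)=F^\nu(x)$, the triangle inequality in $L^2(\nu)$ proves the lemma. ∎

Let $(X_t)$ be the stationary chain with kernel $\tilde P=(I+P)/2$, obtained by halving the acceptance probabilities. Put $\rho_t=\mathbf E\{F(X_0)\cdot F(X_t)\}/d$. Since $\tilde P$ is positive semidefinite, $\rho_t$ is nonnegative and nonincreasing, and $V(P)+1=\sum_{t\ge0}\rho_t$. It suffices to prove that $\rho_n\ge1/2$ for $n=\lfloor d/(100L)\rfloor$. We may assume $n\ge1$.

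We use the stack representation of Diaconis and Fulton (1991). For each $k$, prepare an infinite list of $N(0,\Sigma_k)$ vectors, all independent of each other and of $X_0$. Whenever component $k$ is selected, use the first unused entry of list $k$ as the increment.

A *pattern* specifies how many entries of each list are used in $n$ steps, and which of these $n$ entries are accepted. The number of patterns is

$$M=2^n\binom{n+K}{n}\le\{2e(1+K/n)\}^n.$$

The function $t\log\{2e(1+K/t)\}$ is increasing. At $t=d/(100L)$ we have $1+K/t\le100Le^L$, and therefore

$$\log M\le\frac d{100}\,(4+\log100)\le\frac d8.$$

For each fixed pattern, the sum of the accepted entries is a centered Gaussian vector, possibly zero, independent of $X_0$. Let $\mu$ be the sum of the laws of these $M$ vectors. It is a symmetric measure of mass $M$.

The displacement $X_n-X_0$ always equals one of the $M$ vectors. Hence $(X_0,X_n-X_0)$ has a density $a(x,h)\le\pi(x)$ with respect to $dx\,\mu(dh)$. The map $(x,h)\mapsto(x+h,-h)$ preserves this reference measure. By reversibility it also preserves the law of the pair, so $a(x,h)\le\pi(x+h)$ almost everywhere.

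Put $p(h)=\int a(x,h)\,dx$, so that $\int p\,d\mu=1$. Lemma 1 and Jensen's inequality give

$$2d(1-\rho_n)=\mathbf E|F(X_n)-F(X_0)|^2\le8\int p\log(1/p)\,d\mu\le8\log M\le d.$$

This proves the theorem. ∎

### A.2 THE GLOBAL COMPONENT

From now on $\pi$ is standard normal. Write $f=\sum_kf_k$ for the decomposition by Hermite degree, and put

$$\mathcal O_d(f)=\sum_{k\ge0}\min(k/d,1)\,\|f_k\|^2.$$

The next lemma is an instance of the smoothing method of Andrieu and Power (2026). We include a proof for completeness.

**Lemma 2.** *We have $\mathcal O_d\le C\mathcal E_0$. In particular, $T(P_0)\le Cd$.*

*Proof.* By density, we may take $f$ bounded. Put $\tau^2=s_d/(1+s_d)\in[c/d,1]$, $b(x)=(1+\tau^2|x|^2)^{1/2}$, and $\psi(t)=\min(t_+,1)$. With $h=y-x$, define

$$\chi_x(y)=N_d(h;0,\tau^2I)^{1/2}\,\psi\Bigl(\frac{1-x\cdot h}{b(x)}\Bigr).$$

Where $\chi_x\ne0$, the acceptance probability of $P_0$ is at least $e^{-1-|h|^2/2}$. Since $(1+s_d)^{d/2}\le C$, it follows that $\chi_x(y)^2dy\le CP_0(x,dy)$.

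Next, $\psi=1$ when $-x\cdot h\ge\tau|x|$, so $Z(x)=\int\chi_x^2\ge\Phi(-1)$. Finally, $|x|/b\le1/\tau$ and $|\nabla b|\le\tau$. The derivative in $x$ along any unit vector $u$ therefore satisfies

$$\|\partial_u\chi_x\|_{L^2(dy)}\le\frac1{2\tau}+\frac1\tau+2\tau\le\frac4\tau.$$

The function $g(x)=Z(x)^{-1}\int f\chi_x^2$ is locally Lipschitz, with $\partial_ug=2Z^{-1}\int\{f-g(x)\}\chi_x\,\partial_u\chi_x$. By Cauchy–Schwarz,

$$|f(x)-g(x)|^2+\tau^2|\nabla g(x)|^2\le C\int\{f(y)-f(x)\}^2P_0(x,dy).$$

Integrate, and use $\mathcal O_d(f)\le2\|f-g\|^2+2\|\nabla g\|^2/d$. The last assertion follows from $\mathcal O_d\ge\operatorname{Var}_\pi/d$. ∎

The symmetric measures with marginals at most $\pi$ form a weakly compact metrizable set. The following lemma allows us to work with limits of flows.

**Lemma 3.** *Let $\Gamma$ be as in Proposition 1. Consider a family of $\pi$-reversible kernels whose flows all dominate $0.3\,\Gamma_{P_0}$. If the weak closure of these flows contains a measure $\Gamma^*\ge c\Gamma$, then some member $P$ of the family has $T(P)\le Cd/R^2$.*

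*Proof.* Along a sequence of flows converging to $\Gamma^*$, we have $\mathcal E_P(g)\to\mathcal E_{\Gamma^*}(g)$ for every polynomial $g$, by uniform integrability. The polynomials of degree at most $d$ form a finite-dimensional space. By (2.4) and $\mathcal E_0\le C\mathcal E_P$, some member $P$ therefore satisfies $\mathcal E_P(g)\ge c(R^2/d)\operatorname{Var}_\pi(g)$ on this space.

For general $f$, write $f=g+r$ with $g=\sum_{k\le d}f_k$. Lemma 2 gives $\|r\|^2\le\mathcal O_d(f)\le C\mathcal E_P(f)$. Consequently $\mathcal E_P(g)\le2\mathcal E_P(f)+4\|r\|^2\le C\mathcal E_P(f)$. Adding the resulting bounds on $\operatorname{Var}_\pi(g)$ and $\|r\|^2$ proves the lemma. ∎

### A.3 PROOF OF PROPOSITION 1

Take $R$ large and put $W=e^{R^2/2}$, so that $\omega\le W/2$. Steps 1–3 take place in a dimension $m$ with $100R^6\le m\le300R^6$. By (F2), the shell

$$\mathcal A=\bigl\{x:\ \bigl||x|^2-m\bigr|\le m/(2R^2)\bigr\}$$

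satisfies $\pi(\mathcal A^c)\le W^{-4}$.

**Step 1: all directions.** Let $\bar\Gamma$ be the average of $\Gamma_v$ over the unit sphere. We claim that for bounded $g$,

$$\mathcal E_{\bar\Gamma}(g)\ge\frac{cR^2}m\operatorname{Var}_\pi(g)-C\|g\|_\infty^2e^{-R^2/8}.\tag{A.1}$$

Take independent variables $Z\sim N(0,I_m)$, $U\sim N(0,I_m/m)$, $\sigma_1$ uniform on $[-R/4,-R/8]$, and $\sigma_2$ uniform on $[R/8,R/4]$. Put $X=Z+\sigma_1U$, $Y=Z+\sigma_2U$, and $v=U/|U|$.

The event $\{|Z\cdot v|\le R/2,\ 1/2\le|U|\le2\}$ fails with probability at most $3e^{-R^2/8}$. On this event, given $(Z,U)$, the pair $(v\cdot X,v\cdot Y)$ lies in $[-R,R]^2$ and has density at most $256/R^2$. Given $v$, the common projection of $X$ and $Y$ on $v^\perp$ is standard normal. So the law of $(X,Y)$ on this event is at most $1024\bar\Gamma$, and

$$\mathbf E\{g(X)-g(Y)\}^2\le C\mathcal E_{\bar\Gamma}(g)+C\|g\|_\infty^2e^{-R^2/8}.$$

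Now condition on $\sigma_1,\sigma_2$. The pairs $(X_i,Y_i)$ are iid Gaussian, with correlation $r$ satisfying

$$1-r^2=\frac{(\sigma_1-\sigma_2)^2/m}{(1+\sigma_1^2/m)(1+\sigma_2^2/m)}\ge\frac{R^2}{32m}.$$

The Hermite expansion gives

$$\mathbf E\{g(X)-g(Y)\}^2\ge\mathbf E\operatorname{Var}\{g(X)\mid Y\}\ge(1-r^2)\operatorname{Var}g(X).$$

The log density of $X$ relative to $\pi$ is at least $-(\sigma_1^2/2)\{1-|x|^2/(m+R^2)\}$, which exceeds $-1$ on $\mathcal A$. Hence $\operatorname{Var}g(X)\ge e^{-1}\{\operatorname{Var}_\pi(g)-4\|g\|_\infty^2W^{-4}\}$, and (A.1) follows.

**Step 2: finitely many directions.** Draw $v_1,\dots,v_{J_0}$ independently and uniformly from the sphere, and recall that $J_0\ge W^6$. Put

$$\hat\Gamma=\frac1{J_0}\sum_j\Gamma_{v_j},\qquad\rho(x)=\frac1{J_0}\sum_j\omega(v_j\cdot x).$$

The marginals of $\hat\Gamma$ are $\rho\pi$.

For fixed $x\in\mathcal A$, the density of $v_j\cdot x$ at $s\in[-R,R]$ is at most

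$$\frac{\sqrt m}{\sqrt{2\pi}\,|x|}\exp\Bigl\{-\frac{(m-3)s^2}{2|x|^2}\Bigr\}\le2\phi(s),$$

because $(m-3)/|x|^2\ge1-R^{-2}$. Thus $\mathbf E\rho(x)\le2$, and Chebyshev's inequality gives $\mathbf P\{\rho(x)>3\}\le W^{-4}$. By Markov's inequality, $\pi(\rho>3)\le4W^{-4}$ with probability at least $1/2$.

Each form $\mathcal E_{\Gamma_v}$ is represented on $L^2(\pi)$ by an operator between $0$ and $W$. Let $D$ be the operator representing $\mathcal E_{\hat\Gamma}-\mathcal E_{\bar\Gamma}$. Let $\Pi$ project onto the polynomials of degree at most $m^2$. By (F4),

$$\mathbf P(\|\Pi D\Pi\|\ge1/W)\le2(m^2+1)^me^{-W^2/8}<1/4.$$

Fix directions for which $\pi(\rho>3)\le4W^{-4}$ and $\|\Pi D\Pi\|<1/W$. Let $H$ be the Ornstein–Uhlenbeck Markov operator, $Hf=\sum_ke^{-k/m}f_k$. Since $\|H(I-\Pi)\|\le e^{-m}$,

$$\|HDH\|\le1/W+2We^{-m}\le2/W.\tag{A.2}$$

Choose $t\in(3,4)$ such that $\{\rho=t\}$ is null, and put $G=\{\rho<t\}$. The boundary of $G$ is null, because $\rho$ is continuous off finitely many hyperplanes. The measure $\Gamma'=\hat\Gamma|_{G\times G}$ has marginals at most $4\pi$. The mass removed from $\hat\Gamma$ is at most $2\int_{G^c}\rho\,d\pi\le4W^{-3}$.

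**Step 3: removing the error terms.** We prove that

$$\mathcal E_{\Gamma'}(f)+\mathcal O_m(f)\ge\frac{cR^2}m\operatorname{Var}_\pi(f).\tag{A.3}$$

Let $f$ have mean $0$ and norm $1$, and put $n=\lfloor R^2/40\rfloor$. We may assume $\mathcal O_m(f)\le n/(64m)$, since otherwise (A.3) holds. Then the part of $f$ of degree above $n$ has norm at most $1/8$.

Let $\tilde f$ be $f$ clipped at $\pm B$, where $B=8\cdot3^n$, so that $B^2\le64e^{R^2/16}$. Pointwise, $|f-\tilde f|\le|f_{>n}|+f_{\le n}^2/B$. By (F3), $\|f-\tilde f\|\le1/4$.

Put $g=H\tilde f$, so that $|g|\le B$. Clipping does not increase the Dirichlet form of $H$, and hence

$$\|g-\tilde f\|^2\le\langle\tilde f,(I-H)\tilde f\rangle\le\langle f,(I-H)f\rangle\le\mathcal O_m(f)\le1/64.$$

Thus $\operatorname{Var}_\pi(g)\ge(5/8)^2$. By (A.1), (A.2), and the bound on the removed mass,

$$\mathcal E_{\Gamma'}(g)\ge\mathcal E_{\bar\Gamma}(g)-\frac2W-\frac{8B^2}{W^3}\ge\frac{cR^2}m-Ce^{-R^2/16}.$$

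The last term is negligible for large $R$, because $m\le300R^6$. On the other hand,

$$\mathcal E_{\Gamma'}(g)\le2\mathcal E_{\Gamma'}(\tilde f)+16\|g-\tilde f\|^2\le2\mathcal E_{\Gamma'}(f)+16\,\mathcal O_m(f).$$

This proves (A.3).

**Step 4: blocks.** Put $m_0=\lceil100R^6\rceil$. Split the $d$ coordinates into $b=\lfloor d/m_0\rfloor$ blocks with sizes in $[m_0,2m_0)$. Apply Steps 1–3 in each block. This gives $J=bJ_0$ directions, and for each of them we let $G_j$ be the cylinder over the set $G$ of its block. Then (2.3) holds.

Apply (A.3) in each block with the other coordinates fixed, integrate, and average over blocks. The expected conditional variances sum to at least $\operatorname{Var}_\pi(f)$, by the Efron–Stein inequality. On a product Hermite polynomial of total degree $k$, the average of the blockwise forms $\mathcal O$ has multiplier at most

$$\min\{k/(bm_0),1\}\le2\min(k/d,1).$$

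Since $bm_0\le d$, we obtain $\mathcal E_\Gamma+2\mathcal O_d\ge c(R^2/d)\operatorname{Var}_\pi$. Lemma 2 now gives (2.4). ∎

### A.4 PROOF OF THEOREM 2

If $K/d$ is below a universal constant, $P_0$ proves both parts by Lemma 2. So assume that $K/d$ is large. We write $\pi_\perp$ for the standard normal density on $v_j^\perp$, and $\phi_R$ for the $N(0,R^2)$ density. Note that $\phi_R\ge c/R$ on $[-2R,2R]$.

*Part (a).* Take $R^2=\frac15\log(K/d)$ and $J_0=\lceil e^{3R^2}\rceil\le K/d$. Condition (A2) gives $100R^6\le d$, so the sampler (2.5) is defined and lies in $\mathcal R_K$. Its flow dominates the measure with density

$$\sum_{j=1}^J\min\{\pi(x)w_j(x),\pi(y)w_j(y)\}\,N_d(y;x,\Sigma_j).$$

The function $\pi w_j$ is almost everywhere continuous. As $\epsilon\to0$, the $j$th term therefore converges weakly to the measure

$$\frac{0.7}{8JR}\,\pi_\perp(x_\perp)\,\phi_R(s'-s)\,dx_\perp\,ds\,ds'$$

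on the pairs $(x_\perp+sv_j,\ x_\perp+s'v_j)\in G_j\times G_j$ with $|s|,|s'|\le R$. The sum of these limits dominates $c\Gamma$. Lemma 3 gives $T\le Cd/R^2\le Cd/L$ for some $\epsilon>0$. The matching lower bounds are Theorem 1.

*Part (b).* We first verify (2.7). The coefficients of $\Psi$ are nonnegative, and $\Psi'(t)\le t\Psi(t)$ for $t\ge0$. For real $|s|\le R$ and complex $|z|\le1/(4R)$, it follows that

$$|\Psi(s+z)-\Psi(s)|\le\Psi(|s|+|z|)-\Psi(|s|)\le(e^{1/2}-1)\Psi(s)<\Psi(s).$$

So every root is at distance at least $1/(4R)$ from $[-R,R]$. Since $|\ell_i(s)|\le1+R/|z_i|$ and $|\ell_i(s)|^{-1}\le1+R/|z_i-s|$, we obtain (2.7).

**Step 1: a symmetry.** Fix $j$, and let $q_j(x,y)$ be the density of the proposal (2.8). Let $x$ and $y$ lie in the same horn, with parameters $(s,\theta)$ and $(s',\theta')$. Since $\ell_i(s')=\ell_i(s)-\xi/z_i$, solving (2.8) gives

$$\zeta_i=\ell_i(s)\,\ell_i(s')\,(\theta_i'-\theta_i).\tag{A.4}$$

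Exchanging $x$ and $y$ only changes the signs of $\xi$, $\zeta$, and $\Delta\tilde x$. Given $\xi$, the Jacobian of the map $\Delta u\mapsto\zeta$ is $\epsilon_j^{-2p}\Psi(s)$. Hence, on such pairs,

$$q_j(x,y)=\Psi(s)\,k_j(x,y)\quad\text{with }k_j\text{ symmetric}.$$

By (2.6), $\pi(x)q_j(x,y)\ge c\,\pi_\perp(x_\perp)k_j(x,y)$. This is the cancellation for which the horns were designed.

**Step 2: rounding the covariance.** Hold the increment $y-x$ fixed. Its log density under (2.8) depends on $(s,\theta)$ only through

$$\sum_{i=1}^p\Bigl\{2\log|\ell_i(s)|-\frac{R^{14}}2\,|\ell_i(s)|^2\,\Bigl|\frac{\Delta u_i}{\epsilon_j}+\frac{\xi\theta_i}{z_i}\Bigr|^2\Bigr\}.$$

For two points of one horn, $|\xi|\le2R$ and $|\Delta u_i|/\epsilon_j\le10R^2$. By (2.7), each of the $2p+1$ partial derivatives is then $O(R^{23})$, uniformly on $[-R,R]\times\square^p$. Replacing $(s,\theta)$ by the center of its box therefore changes the density by a factor of at most $2$ when $R$ is large.

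Let $\Theta_j^{\epsilon_j}$ have density $\min\{\pi_\perp(x_\perp),\pi_\perp(y_\perp)\}\,k_j(x,y)$ on pairs in the same horn, and zero elsewhere. Both points of such a pair receive a label with index $j$ if they lie in $G_j$ and in no other set $A_l\cap G_l$. Thus the flow of our sampler dominates the signed measure

$$c\sum_j1_{G_j}(x)1_{G_j}(y)\Bigl\{1-\sum_{l\ne j}\bigl(1_{A_l\cap G_l}(x)+1_{A_l\cap G_l}(y)\bigr)\Bigr\}\Theta_j^{\epsilon_j}(dx,dy).\tag{A.5}$$

**Step 3: the limit for one direction.** On a horn, $dx=\epsilon_j^{2p}\Psi(s)\,ds\,d\theta\,d\tilde x$. Consequently

$$k_j(x,y)\,dx\,dy=\epsilon_j^{2p}\,ds\,d\theta\,d\tilde x\;q_j(x,y)\,dy.$$

By (A.4), the law of $(s',\theta')$ under $q_j$ does not depend on $\epsilon_j$, $\lambda$, or $\tilde x$. As $\epsilon_j\to0$, the difference $y_\perp-x_\perp$ tends to zero, and the sum over $\lambda$ becomes a Riemann sum. So $\Theta_j^{\epsilon_j}$ converges weakly to

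$$\Theta_j=\Lambda^{-2p}\,\pi_\perp(x_\perp)\,\phi_R(s'-s)\,\varrho(s,s')\,dx_\perp\,ds\,ds',\qquad y_\perp=x_\perp,\quad|s|,|s'|\le R.$$

Here $\varrho(s,s')$ is the probability that $\theta'\in\square^p$ when $\theta$ is uniform on $\square^p$.

By (A.4) and (2.7), each of the $2p$ real coordinates of $\theta'-\theta$ has standard deviation at most $25R^{-3}$. Therefore $1-\varrho\le50pR^{-3}\le1/2$. It follows that

$$\Theta_j\ge cR\Lambda^{-2p}\,\Gamma_{v_j}=\frac{c}{16J}\,\Gamma_{v_j}.\tag{A.6}$$

**Step 4: overlaps between directions.** In the coordinates of direction $l$, the set $A_l$ is periodic in $u$. As $\epsilon_l\to0$, its indicator converges weak-$*$ in $L^\infty$ to

$$a_l(x)=\Lambda^{-2p}\,\Psi(v_l\cdot x)\,1\{|v_l\cdot x|\le R\}\le\frac{\omega(v_l\cdot x)}{16J}.$$

By (2.3), $\sum_la_l1_{G_l}\le1/4$.

In (A.5), let $\epsilon_J\to0$, then $\epsilon_{J-1}\to0$, and so on. Each term involves at most two of these parameters, and its limit is the same in either order, for two reasons. First, the measures $\Theta_j^{\epsilon_j}$ and $\Theta_j$ have absolutely continuous marginals, so weak-$*$ convergence applies against them. Second, the functions $1_{G_l}$, $1_{A_l}$, and $a_l$ are bounded and almost everywhere continuous, so the weak convergence of Step 3 applies against them.

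In the limit, $\Theta_j^{\epsilon_j}$ is replaced by $\Theta_j$ and $1_{A_l}$ by $a_l$. The expression in braces is then at least $1/2$. By (A.6), the limit of (A.5) dominates $c\Gamma$. Taking weak limit points of the flows at each stage gives a measure $\Gamma^*\ge c\Gamma$ in their closure. By Lemma 3, $T\le Cd/R^2$ for some choice of $\epsilon_1,\dots,\epsilon_J$.

**Step 5: counting regions.** The number of regions is at most

$$1+dJ_0R^{Cp}\le d\exp(CR^2\log R).$$

Take $R^2=c\log(K/d)/\log\log(K/d)$ with $c$ small. Then there are at most $K$ regions, and $100R^6\le d$ by (A2). This proves (b). ∎

### A.5 PROOF OF THEOREM 3

*Lower bound.* Let $P\in\mathcal R_K$ and write $h=y-x$. All error terms below are uniform in $P$. Put

$$r=\lceil\sqrt{d/K}\,\log d\rceil,\qquad\delta=\frac{64\log d}{r}.$$

By (A3), $(K+1)r=o(d)$, $r/\log^2d\to\infty$, and $\delta\log d\to0$. Let $\Pi$ be the orthogonal projection onto the complement of the span of the $r$ leading eigenvectors of all the $\Sigma_k$. Its rank is $d'=d-o(d)$. We show that

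$$\int|\Pi h|^2\,d\Gamma_P\le2\kappa+o(1).\tag{A.7}$$

By symmetry, the density of $\Gamma_P$ is at most $\min\{\pi(x),\pi(x+h)\}\sum_kN_d(h;0,\Sigma_k)$. The integral of this minimum over $x$ is $2\Phi(-|h|/2)\le e^{-|h|^2/8}$. So jumps with $|h|^2>16\log d$ contribute at most $16(K+1)d^{-2}\log d=o(1)$ to (A.7).

By symmetry again, the remaining contribution is at most

$$2\,\mathbf E\bigl[\,|\Pi h|^2\,;\ |h|^2\le16\log d,\ |\Pi y|\le|\Pi x|\,\bigr].\tag{A.8}$$

Here $x\sim\pi$, and $(k,h)$ is drawn from the proposal at $x$. Events of probability $o(1/\log d)$ may be discarded from (A.8).

Suppose that the $r$th largest eigenvalue of $\Sigma_k$ exceeds $\delta$. Given $(x,k)$, the event $|h|^2\le16\log d$ then has probability at most $\mathbf P(\chi_r^2\le r/4)\le2e^{-r/16}$. We discard all such $k$.

For every other $k$, the matrix $B_k=\Pi\Sigma_k\Pi$ has norm at most $\delta$. Put $b_k=(\operatorname{tr}B_k)^{1/2}$. Both $|B_k^{1/2}x|$ under $\pi$ and $|\Pi h|$ under $N(0,\Sigma_k)$ are $\sqrt\delta$-Lipschitz functions of a standard normal vector, with second moment $b_k^2$. By the Gaussian Poincaré and concentration inequalities, each is within

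$$\eta=\sqrt\delta\,(1+2\sqrt{\log d})=o(1)$$

of $b_k$, except with probability $2d^{-2}$. A union bound over $k$ lets us discard all these exceptions, whatever the weights $w_k$.

The inequality $|\Pi y|\le|\Pi x|$ means that $x\cdot\Pi h\le-|\Pi h|^2/2$. Given $(x,k)$, the variable $x\cdot\Pi h$ is $N(0,|B_k^{1/2}x|^2)$. Since $(b-\eta)_+^2/(b+\eta)\ge b-3\eta$ for $b\ge0$, the quantity (A.8) is at most

$$2\sup_{b\ge0}(b+\eta)^2\,\Phi\Bigl(-\frac{b-3\eta}2\Bigr)+o(1)=2\kappa+o(1).$$

This proves (A.7).

Let $f_1,\dots,f_{d'}$ be orthonormal linear coordinates on the range of $\Pi$. By (A.7), $\sum_i\mathcal E_P(f_i)\le\kappa+o(1)$. The sum in (2.2) does not depend on the orthonormal basis, and $\langle f_i,(I-P)^{-1}f_i\rangle\ge1/\mathcal E_P(f_i)$. Hence

$$V(P)+1\ge\frac2d\cdot\frac{d'^2}{\sum_i\mathcal E_P(f_i)}\ge\frac{2d}\kappa\{1-o(1)\}.$$

*The value for $P_0$.* Let $h\sim N(0,s_dI)$ and $\Xi=x\cdot h+|h|^2/2$. Gaussian integration by parts gives, for the vector of coordinate functions,

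$$(I-P_0)x=-\mathbf E[h\min(1,e^{-\Xi})]=s_d\,\mathbf E[(x+h)e^{-\Xi};\ \Xi>0].$$

When $|x|^2/d\to1$, the law of $\Xi$ tends to $N(\ell_*^2/2,\ell_*^2)$, and so $\mathbf E[e^{-\Xi};\Xi>0]\to\Phi(-\ell_*/2)$. This expectation is bounded by one, and $\mathbf E|h|\le\ell_*$. It follows that

$$d(I-P_0)x=\kappa x+e(x),\qquad\int e\,d\pi=0,\qquad\int|e|^2\,d\pi=o(d).$$

Apply $(I-P_0)^{-1}$, whose norm on centered functions is at most $Cd$ by Lemma 2, and take inner products with $x$. This yields

$$\kappa\sum_i\langle x_i,(I-P_0)^{-1}x_i\rangle=d^2+o(d^2).$$

Thus $V(P_0)\sim2d/\kappa$. Since $P_0\in\mathcal R_K$, the theorem follows. ∎
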